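\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill \ensuremath{\Box}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsN}{{\varepsilon_N}}
\newcommand{\hal}{{\hat{\alpha}}}
\newcommand{\hth}{{\hat{\theta}}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent #1}

\begin{document}
\begin{center}
{\Large Extremal properties of the multinomial model in minimax prediction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10pt}

\noindent
convex aggregation, exponential family, Kullback-Leibler divergence, mixture family, statistical curvature

\vspace{10pt}

\begin{center}
{\bf Summary}
\end{center}

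Minimax Kullback-Leibler risks for predicting one observation from $N$ observations are compared across models of the same dimension $d$.
For every convex model, the Bayesian predictive density based on the uniform prior is shown to have risk at most $\log\{1+d/(N+1)\}$, with no regularity conditions.
When the squared standardized score is restricted to be at most $N^\beta$ for some $\beta<1$, the multinomial model is shown to have the largest minimax risk among all convex models, uniformly and up to $\oo(N^{-2})$.
In the same sense, it is shown to have the smallest minimax risk among full exponential families with bounded sufficient statistics, for each fixed family with $d \le 11$.
Both comparisons are strict for every fixed model that is not of multinomial type.
The proofs rest on the prior $(\det g)^{-1/\sqrt{6}}$, where $g$ is the Fisher information matrix.

\section{Introduction}

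Let $x=(x_1,\ldots,x_N)$ and $y$ be independent observations from a density $p(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb{R}^d$, with respect to a $\sigma$-finite measure $\mu$.
The risk of a predictive density $q(y;x)$ and the minimax risk over $\Theta'\subset\Theta$ are
\[
R(\theta,q)=\E_\theta\log\frac{p(y|\theta)}{q(y;x)},\qquad
R_N(\Theta')=\inf_q\sup_{\theta\in\Theta'}R(\theta,q),
\]
with $R_N(\emptyset):=0$.
We write $p_\pi(y\mid x)$ for the Bayesian predictive density based on a prior $\pi$, and we put $k:=d+1$.

For the multinomial model with $k$ categories, let $\Delta_\eps$ be the part of the simplex $\Delta$ where all $k$ probabilities are at least $\eps$.
Komaki (2012) proved that
\begin{align}
R_N(\Delta_\epsN)=\frac{d}{2N}-\frac{c_k}{N^2}+\oo(N^{-2}),\qquad
c_k:=\frac{k-1}{12}\bigl\{1+(7+2\sqrt6)k\bigr\},
\label{komaki}
\end{align}
if $N^{-3/4}\ll\epsN\ll N^{-1/\hal}$, where $\hal:=1+1/\sqrt6$, and that the symmetric Dirichlet prior with parameter $\hal$ attains this value.
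He suggested that the result could serve as a pattern for other models.
The term $d/(2N)$ is shared by all regular models, so it is the next term that says which of two models is harder to predict.
We show that $c_k$ is an extreme value of this term, from opposite sides, for the two kinds of flat models in information geometry.

A {\it convex model} of dimension $d$ is a family of probability densities
\[
p(\cdot|\theta)=f_0+\theta\cdot f,\qquad f=(f_1,\ldots,f_d),\quad\theta\in\Theta,
\]
where $f_1,\ldots,f_d$ are linearly independent in $L^1(\mu)$ and $\Theta$ is convex with nonempty interior.
Examples are mixtures of $k$ known densities, categorical data seen through a known noisy channel, and multinomial models under linear constraints.
Let $\bar\Theta\supset\Theta$ be the compact convex set of all $\theta$ with $f_0+\theta\cdot f\ge0$ almost everywhere.
The model is {\it full} if $\Theta=\bar\Theta$.
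After discarding a set that is null for the whole model, $p(\cdot|\theta)$ is positive and $f/p(\cdot|\theta)$ is bounded at each interior point of $\bar\Theta$.

A {\it bounded exponential family} of dimension $d$ consists of the densities $\exp\{\xi\cdot t-\psi(\xi)\}$, $\xi\in\mathbb{R}^d$, where $t$ is bounded and $1,t_1,\ldots,t_d$ are linearly independent.
Every log-linear model for a finite table is of this form.
We use the mean $\theta=\nabla\psi(\xi)$ as the parameter. It ranges over a bounded open set $\Theta$, and we put $\bar\Theta:=\Theta$.

A model of either kind is of {\it multinomial type} if its members are mixtures of $k$ fixed densities with disjoint supports.

At interior points of $\bar\Theta$, let $g(\theta)$ be the Fisher information matrix and $s=g^{-1/2}\nabla_\theta\log p(\cdot|\theta)$ the standardized score.
We define
\begin{align*}
\pi_\alpha(\theta)&\propto\{\det g(\theta)\}^{1-\alpha}\quad(\theta\in\Theta,~\alpha\ge1),\\
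\Theta_\eps&:=\{\theta\in\Theta\cap\mathrm{int}\,\bar\Theta \mid 1+|s|^2\le1/\eps\text{ almost everywhere}\}.
\end{align*}
For the multinomial model, $\pi_\alpha$ is the symmetric Dirichlet prior with parameter $\alpha$, and $\Theta_\eps=\Delta_\eps$ because $1+|s|^2=1/\theta_i$ on the $i$-th category.
In general, $|s|$ is uniformly bounded on compact subsets of $\mathrm{int}\,\bar\Theta$.

We obtain three results.
First, every convex model satisfies
\begin{align}
R_N(\Theta)\le\log\Bigl(1+\frac{d}{N+1}\Bigr)\quad\text{for all }N\text{ and }d
\label{first}
\end{align}
(Theorem 1).
Second, if $d$ is fixed, $\epsN\to0$, and $\epsN\ge N^{-\beta}$ for some $\beta<1$, then
\begin{align}
\sup_{\text{convex models}}R_N(\Theta_\epsN)=\frac{d}{2N}-\frac{c_k}{N^2}+\oo(N^{-2})
\label{second}
\end{align}
(Theorem 4).
The supremum is over all $d$-dimensional convex models on all sample spaces, so the model may change with $N$.
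Third, if $\epsN\to0$, every bounded exponential family with $d\le11$ satisfies
\begin{align}
R_N(\Theta_\epsN)\ge\frac{d}{2N}-\frac{c_k}{N^2}+\oo(N^{-2})
\label{third}
\end{align}
(Theorem 3).
For a fixed model that is not of multinomial type, the comparisons in \eqref{second} and \eqref{third} are strict at order $N^{-2}$.
For a fixed convex model with bounded likelihood ratios, the restriction to $\Theta_\epsN$ is not needed.

For the multinomial model, Braess and Sauer (2004) proved $R_N(\Delta)\sim d/(2N)$, and Braess et al.\ (2002) showed that the maximum risk of Laplace's rule is the right side of \eqref{first}.
For mixtures of arbitrary known densities, the classical bound has an extra factor $\log(N/d)$.
Compton et al.\ (2026) removed this factor and obtained the rate $d/N$ up to an absolute constant, using a two-stage procedure built on coverings.
The bound \eqref{first} is attained by an ordinary Bayesian predictive density, and for large $N$ it cannot be improved by more than a factor of two.

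For cumulative loss, it is known that the multinomial model is the worst mixture model; see Cover and Ordentlich (1996).
That reduction does not apply to one-step prediction, because noise weakens the data as well as the target.

Pointwise second-order expansions of the risk for a fixed regular model are due to Komaki (1996), Hartigan (1998), and Aslan (2006).
Aslan also found the value $\hal$ for the binomial model.
The priors $\pi_\alpha$ belong to the family of Hartigan (1964), studied geometrically by Takeuchi and Amari (2005).
What is new here is that the second-order term for $\pi_\hal$ reduces to $-c_k$ plus curvature terms whose sign can be determined, together with a remainder bound that is uniform over all convex models.

Section 2 bounds the risk function for convex models.
Section 3 compares minimax risks.
Section 4 describes what remains open.

\section{Evaluation of the risk function for convex models}

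We write $|\cdot|$ for the Euclidean norm of vectors, matrices, and arrays.
At a given $\theta$, define
\begin{gather*}
T_{ijl}:=\E(s_is_js_l),\qquad \tau:=\E(|s|^2s),\qquad K:=\E|s|^4,\\
H:=ss^\top-I-Ts,\qquad A:=\E|H|^2,\qquad B:=\E(\tr H)^2,
\end{gather*}
where $(Tv)_{ij}:=\sum_lT_{ijl}v_l$. We also write $T[u,v,w]:=\sum T_{ijl}u_iv_jw_l$.
Up to sign, $H$ is the exponential embedding curvature of a convex model, and the mixture embedding curvature of an exponential family; see Efron (1975) and Amari (1985).
It vanishes for the multinomial model, where every function of one observation is an affine function of $s$.

\head{Theorem 1.}
For every convex model, every $\alpha\ge1$, every $N\ge0$, and every $\theta\in\Theta$,
\[
R(\theta,p_{\pi_\alpha})\le\log\E_\theta\frac{p(y|\theta)}{p_{\pi_\alpha}(y\mid x)}\le\log\Bigl(1+\frac{\alpha d}{N+1}\Bigr).
\]
For the uniform prior $(\alpha=1)$, equality holds at the vertices of the multinomial model.
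\qed

\head{Theorem 2.}
Let $0<\beta<1$ and $0<\kappa<(1-\beta)/2$.
There are constants $C$ and $N_0$, depending only on $d$, $\beta$, and $\kappa$, with the following property.
For every full convex model of dimension $d$, every $\alpha\in[1,2]$, every $N\ge N_0$, and every $\theta\in\Theta_{N^{-\beta}}$,
\begin{align}
N^2\Bigl\{R(\theta,p_{\pi_\alpha})-\frac{d}{2N}\Bigr\}
\le-c(\alpha)+\Bigl(\frac{6\alpha^2-12\alpha+5}{12}+CN^{-\kappa}\Bigr)K
-\Bigl(\alpha-\frac56\Bigr)A-\frac{\alpha^2}{2}B,
\label{thm2}
\end{align}
where $c(\alpha):=\alpha^2d^2/2+(\alpha-1/3)d$.
\qed

\vspace{0.4cm}

We have $6\hal^2-12\hal+5=0$ and $c(\hal)=c_k$.
Thus, for $\alpha=\hal$, the right side of \eqref{thm2} is $-c_k$ minus two nonnegative curvature terms, apart from the remainder.

The proofs use Lemmas 1--4, which are proved in the Appendix.
The identities in Lemma 1 underlie the known inequalities between multivariate skewness and kurtosis; see M\'ori et al.\ (1993).

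\head{Lemma 1.}
Let $s$ be a random vector in $\mathbb{R}^d$ with mean $0$ and covariance $I$.
\begin{description}
\item{(1)} If $K<\infty$, then $\E H=0$, $\E(Hs_l)=0$ for every $l$, and
\[
|T|^2=K-d-A,\qquad|\tau|^2=K-d^2-B,\qquad B\le dA.
\]
\item{(2)} If $ss^\top=I+T's$ almost surely for some array $T'$, then $s$ takes exactly $k$ values almost surely. \qed
\end{description}

\head{Lemma 2.}
For a convex model, $(\det g)^{-1/d}$ is concave on $\mathrm{int}\,\bar\Theta$.
Hence $\pi_\alpha$ is proper and log-concave for $\alpha\ge1$.
\qed

\head{Lemma 3.}
Consider a convex model, $\theta_0\in\Theta$, and $\alpha\ge1$.
Put $J(\theta):=(\theta-\theta_0)\cdot\nabla\log\pi_\alpha(\theta)$.
Then $J\le(\alpha-1)d$, and
\[
\E_{\theta_0}\frac{p(y|\theta_0)}{p_{\pi_\alpha}(y\mid x)}\le1+\frac{d+\E J(\theta)}{N+1},
\]
where $\theta$ is drawn from the posterior given $N+1$ observations from $p(\cdot|\theta_0)$.
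\qed

\vspace{0.4cm}

For the next lemma we take the setting of Theorem 2.
An affine change of parameter does not alter $p_{\pi_\alpha}$, $|s|$, $K$, $A$, or $B$.
So we may assume that the true parameter is $\theta_0=0$ and that $g(0)=I$.
Then $p(\cdot|\theta)=p(\cdot|0)(1+\theta\cdot s)$, with $s$ evaluated at $0$.
Put
\begin{gather*}
\ell:=\log N,\quad a:=\sqrt{K/N},\quad b:=N^{-(1-\beta)/2},\quad T_N:=T/\sqrt N,\quad\tau_N:=\tau/\sqrt N,\\
z:=\frac1{\sqrt N}\sum_{j=1}^Ns(x_j),\qquad W:=\frac1N\sum_{j=1}^NH(x_j).
\end{gather*}
By the definition of $\Theta_{N^{-\beta}}$ and Lemma 1,
\begin{align}
|s|\le b\sqrt N,\qquad N^{-1/2}\le a\le\sqrt d\,b,\qquad|T_N|\le a,\qquad|\tau_N|\le a.
\label{scales}
\end{align}
In Lemma 4 and the proof of Theorem 2, all constants depend only on $d$, $\beta$, and $\kappa$.
The symbol $\tO(Y)$ denotes a quantity bounded in norm by $C\ell^CY$.
A quantity is {\it negligible} if it is at most $C\exp(-\ell^2/C)$.
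Posterior expectations are written $\langle\cdot\rangle$, and $u:=\sqrt N\theta$.

\head{Lemma 4.}
The following statements hold for $N\ge N_0$.
\begin{description}
\item{(1)} There is a symmetric matrix $M$ with $|M|=\OO(K)$ and $\tr M=2K-|T|^2$ such that
\[
J(u/\sqrt N)=(\alpha-1)\bigl(\tau_N\cdot u-u^\top Mu/N\bigr)+\OO(a^2b|u|^3)\qquad(|u|\le2\ell).
\]
\item{(2)} The complement of $G:=\{|z|\le\ell,~|W|\le b\ell\}$ has negligible probability.
There is a random variable $\Xi\ge a^2+|W|^2$ with $\E\Xi=\OO(ab)$ such that, on $G$, we have $\Xi=\tO(b)$,
\[
\langle u\rangle=z-Wz+\alpha\tau_N+\tO(\Xi),\qquad\langle uu^\top\rangle=zz^\top+I+\tO(b),
\]
and $\langle(1+|u|^2)1\{|u|>2\ell\}\rangle$ is negligible. \qed
\end{description}

\head{Proof of Theorem 1.}
The first inequality is Jensen's inequality, and the second follows from Lemma 3.
At a vertex of the simplex, the uniform prior gives probability $(N+1)/(N+k)$ to the only possible outcome.
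\qed

\head{Proof of Theorem 2.}
Lemma 3 controls the chi-square loss, so we compare the Kullback-Leibler loss with half of it.
We have $p_{\pi_\alpha}(y\mid x)=p(y|0)\{1+\delta(y)\}$, where $\delta(y):=\langle u\rangle\cdot s(y)/\sqrt N$.
Let $\E_y$ denote expectation over $y$ alone, and put
\[
D:=-\E_y\log(1+\delta),\qquad\chi^2:=\E_y\frac1{1+\delta}-1.
\]
Then $R(0,p_{\pi_\alpha})=\E\chi^2/2+\E(D-\chi^2/2)$.

The polynomials in $z$ and $W$ that appear below are bounded by powers of $N$.
Hence their expectations over $G$ differ negligibly from their full expectations.
Negligible terms are absorbed in $\tO(a^2b)$ because $a^2b\ge N^{-3/2}$.

We first bound $\E\chi^2$.
By Lemma 1, $\E z=0$, $\E(Wz)=0$, and $\E zz^\top=I$.
We use Lemma 4 on $G\cap\{|u|\le2\ell\}$ and the bound $J\le d$ elsewhere.
Since $|\tau_N|\,\E\Xi=\OO(a^2b)$, the posterior based on $N$ observations satisfies
\[
\E\langle J\rangle\le\frac{\alpha-1}{N}\bigl(\alpha|\tau|^2-4K+2|T|^2\bigr)+\tO(a^2b).
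\]
This also applies with $N+1$ in place of $N$, because $\Theta_{N^{-\beta}}\subset\Theta_{(N+1)^{-\beta}}$.
Lemma 3 then gives
\begin{align}
N^2\Bigl(\frac12\E\chi^2-\frac d{2N}\Bigr)\le-\frac d2+(\alpha-1)\Bigl(\frac\alpha2|\tau|^2-2K+|T|^2\Bigr)+\tO(Kb).
\label{partone}
\end{align}

We next bound $\E(D-\chi^2/2)$.
Since $D\le\log(1+\chi^2)\le1+\chi^2/2$, the contribution of the complement of $G$ is at most negligible.
On $G$ we have $\delta=\tO(b)$ and $\langle u\rangle=z+\tO(b)$.
Moreover,
\[
-\log(1+\delta)-\frac12\Bigl(\frac1{1+\delta}-1\Bigr)=-\frac\delta2+\frac{\delta^3}6-\frac{\delta^4}4+\OO(|\delta|^5).
\]
Since $\E_y\delta=0$, it follows that on $G$
\begin{align}
N\Bigl(D-\frac{\chi^2}2\Bigr)=\frac16T_N[\langle u\rangle,\langle u\rangle,\langle u\rangle]-\frac1{4N}\E_y\{z\cdot s(y)\}^4+\tO(a^2b).
\label{cubic}
\end{align}
By Lemma 4, $|\langle u\rangle-z|^2=\tO(\Xi)$, and so
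\[
T_N[\langle u\rangle,\langle u\rangle,\langle u\rangle]=T_N[z,z,z]+3\alpha T_N[z,z,\tau_N]-3T_N[z,z,Wz]+\tO(a\Xi).
\]
Here $\E T_N[z,z,z]=|T|^2/N$ and $\E T_N[z,z,\tau_N]=|\tau|^2/N$.
Because $H$ is centered and uncorrelated with $s$, only terms in which all four factors come from the same observation contribute to the third expectation. Thus
\[
|\E T_N[z,z,Wz]|=N^{-3/2}|\E T_N[s,s,Hs]|\le N^{-3/2}a\,(A\,\E|s|^6)^{1/2}\le a^3b.
\]
For every fixed vector $v$, we have $\E(z\cdot v)^4\ge3(1-1/N)|v|^4$.
Therefore \eqref{cubic} yields
\begin{align}
N^2\,\E\Bigl(D-\frac{\chi^2}2\Bigr)\le\frac16|T|^2+\frac\alpha2|\tau|^2-\frac34K+\tO(Kb).
\label{parttwo}
\end{align}
The sum of the right sides of \eqref{partone} and \eqref{parttwo} is
\[
-\frac d2+\frac{\alpha^2}2|\tau|^2+\Bigl(\alpha-\frac56\Bigr)|T|^2-\Bigl(2\alpha-\frac54\Bigr)K+\tO(Kb).
\]
Substituting the identities of Lemma 1 and using $\tO(b)=\OO(N^{-\kappa})$, we obtain \eqref{thm2}.
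\qed

\section{Comparison of minimax risks}

We treat exponential families first, because the multinomial case of Theorem 3 supplies the lower bound in Theorem 4.
Put
\[
\Gamma(\theta):=\frac{(7+2\sqrt6)A-B}{12}.
\]
Since $B\le dA$ and $7+2\sqrt6=11.89\ldots$, we have $\Gamma\ge0$ whenever $d\le11$.

\head{Theorem 3.}
Consider a bounded exponential family with $d\le11$ or, more generally, with $\Gamma\ge0$ on $\Theta$.
If $\epsN\to0$, then
\[
\liminf_{N\to\infty}N^2\Bigl\{R_N(\Theta_\epsN)-\frac d{2N}\Bigr\}\ge-c_k+\int_\Theta\Gamma(\theta)\pi_\hal(\theta)\,\dd\theta.
\]
If $d\le11$ and the family is not of multinomial type, the integral is positive.
\qed

\head{Theorem 4.}
Fix $d\ge1$ and $0<\beta<1$. Suppose that $\epsN\to0$ and $\epsN\ge N^{-\beta}$.
\begin{description}
\item{(1)} The supremum of $R_N(\Theta_\epsN)$ over all convex models of dimension $d$, and the multinomial risk $R_N(\Delta_\epsN)$, are both equal to
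\[
\frac d{2N}-\frac{c_k}{N^2}+\oo(N^{-2}).
\]
The upper bound is achieved, uniformly over the models, by the prior $\pi_\alpha$ on $\bar\Theta$ with $\alpha=\hal-N^{-(1-\beta)/4}$.
If $\beta<1/3$, it is also achieved with $\alpha=\hal$.
\item{(2)} For every fixed convex model that is not of multinomial type,
\[
\limsup_{N\to\infty}N^2\Bigl\{R_N(\Theta_\epsN)-\frac d{2N}\Bigr\}<-c_k.
\]
\qed
\end{description}

\head{Corollary 1.}
Let $\{\epsN\}$ be as in Theorem 4, and consider a $d$-dimensional model that is not of multinomial type.
The following hold for all sufficiently large $N$.
\begin{description}
\item{(1)} If the model is convex and the ratios $p(\cdot|\theta)/p(\cdot|\theta')$, $\theta,\theta'\in\Theta$, are uniformly bounded, then $R_N(\Theta)<R_N(\Delta_\epsN)\le R_N(\Delta)$.
\item{(2)} If the model is a bounded exponential family and $d\le11$, then $R_N(\Theta)>R_N(\Delta_\epsN)$. \qed
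\end{description}

\head{Proof.}
If the ratios are at most $C$, then $\Theta+C^{-1}(\Theta-\Theta)\subset\bar\Theta$.
So the closure of $\Theta$ lies in $\mathrm{int}\,\bar\Theta$, and $\Theta_\epsN=\Theta$ for large $N$.
Both claims now follow from Theorems 3 and 4.
\qed

\vspace{0.4cm}

The proofs of the theorems use Lemmas 5--7, which are proved in the Appendix.
For an exponential family we write $V:=\nabla^2\psi(\xi)=g^{-1}$ and $\|\nabla h\|^2:=(\nabla_\xi h)^\top V^{-1}\nabla_\xi h$.

\head{Lemma 5.}
In a bounded exponential family, let $\nu$ be the restriction of $\pi_\hal$ to a closed ball in the $\xi$-space.
Let $\xi$ range over a compact subset of the interior of the ball.
\begin{description}
\item{(1)} Uniformly in $\xi$,
\[
R(\theta,p_\nu)=\frac d{2N}+\frac{-c_k+\Gamma(\theta)}{N^2}+\oo(N^{-2}).
\]
\item{(2)} If the data are drawn under $\xi$ and then $\xi'$ is drawn from the posterior, $\sqrt NV^{1/2}(\xi'-\xi)$ converges in law to $\mathrm{N}(0,2I)$.
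Each of its moments is bounded uniformly in $N$ and $\xi$. \qed
\end{description}

\head{Lemma 6.}
In a bounded exponential family, $\pi_\hal$ is proper.
There are smooth compactly supported functions $h_j(\xi)$ such that $0\le h_j\uparrow1$ and $\int\|\nabla h_j\|^2\pi_\hal\,\dd\theta\to0$.
\qed

\head{Lemma 7.}
If a full convex model has a sequence of interior points along which $K$ is bounded and $A\to0$, then it is of multinomial type.
\qed

\head{Proof of Theorem 3.}
As in Levit (1980) and Bickel (1981), we use priors with squared densities.
Let $h\not\equiv0$ be smooth with compact support.
Take $\nu$ as in Lemma 5, with the support of $h$ in the interior of the ball.
Write $q_0:=p_\nu$, and let $q_h$ be the Bayesian predictive density based on $h^2\nu$.
Put $m(x):=\int p(x|\theta)\,\dd\nu$, and let $\langle\cdot\rangle$ denote the posterior expectation under $\nu$.

The density $q_h$ minimizes the Bayes risk under $h^2\nu$ (Aitchison, 1975).
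For large $N$, the support of $h$ lies in $\Theta_\epsN$. Hence
\begin{align}
R_N(\Theta_\epsN)\int h^2\dd\nu\ge\int R(\theta,q_h)h^2\dd\nu=\int R(\theta,q_0)h^2\dd\nu-L_N,
\label{bayes}
\end{align}
where
\[
L_N:=\int m(x)\langle h^2\rangle\int q_h\log\frac{q_h}{q_0}\,\dd\mu(y)\,\dd\mu^N(x).
\]

Let $\xi$ and $\xi'$ be independent draws from the posterior.
Write $h,h'$ and $p,p'$ for the corresponding values of $h$ and of the density of $y$.
Then
\[
q_h-q_0=\frac{\langle(h+h')(h-h')(p-p')\rangle}{2\langle h^2\rangle}.
\]
By the Cauchy-Schwarz inequality, $\langle h^2\rangle(q_h-q_0)^2\le\langle(h-h')^2(p-p')^2\rangle$.
The Kullback-Leibler divergence is at most the chi-square divergence, so
\[
L_N\le\int m(x)\langle Z\rangle\,\dd\mu^N(x),\qquad Z:=(h-h')^2\int\frac{(p-p')^2}{q_0}\,\dd\mu.
\]
In this integral we may regard $\xi$ as the true parameter, distributed according to $\nu$.
The variable $Z$ is symmetric in $(\xi,\xi')$, and it vanishes unless one of them lies in the support of $h$.
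Thus $L_N\le2\int_{\mathrm{supp}\,h}\E_\xi Z\,\dd\nu$.

All likelihood ratios on the ball are bounded, so $Z\le C|\xi-\xi'|^4$.
Also $q_0/p\to1$ in probability, uniformly in $y$.
By Lemma 5(2), $N^2\E_\xi Z$ is bounded and converges to
\[
\E\{(v\cdot\zeta)^2|\zeta|^2\}=4(d+2)\|\nabla h\|^2,\qquad\zeta\sim\mathrm N(0,2I),\quad v:=V^{-1/2}\nabla_\xi h.
\]
From \eqref{bayes} and Lemma 5(1), we obtain
\[
\liminf_{N\to\infty}N^2\Bigl\{R_N(\Theta_\epsN)-\frac d{2N}\Bigr\}
\ge-c_k+\frac{\int\{\Gamma h^2-8(d+2)\|\nabla h\|^2\}\pi_\hal\,\dd\theta}{\int h^2\pi_\hal\,\dd\theta}.
\]
Taking $h=h_j$ from Lemma 6 and using monotone convergence, we get the inequality.

If $A=0$ at some point, then $t$ takes exactly $k$ values by Lemma 1(2), and the family is of multinomial type.
Otherwise $\Gamma\ge(7+2\sqrt6-d)A/12>0$ everywhere when $d\le11$.
\qed

\head{Proof of Theorem 4.}
For upper bounds we may replace $\Theta$ by $\bar\Theta$.
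Let $\alpha=\hal-\eta$ with $0<\eta\le1/\sqrt6$.
Then
\[
c(\alpha)\ge c_k-3d^2\eta,\qquad
\frac{6\alpha^2-12\alpha+5}{12}=-\frac\eta2\Bigl(\frac2{\sqrt6}-\eta\Bigr)\le-\frac\eta5.
\]
We apply Theorem 2 with $\kappa=(1-\beta)/3$.
Whenever $N\ge N_0$ and $CN^{-\kappa}\le\eta/10$, it gives
\begin{align}
N^2\Bigl\{R(\theta,p_{\pi_\alpha})-\frac d{2N}\Bigr\}\le-c_k+3d^2\eta-\frac{\eta K}{10}-\frac A6\qquad(\theta\in\Theta_\epsN).
\label{absorb}
\end{align}

(1) The choice $\eta=N^{-(1-\beta)/4}$ in \eqref{absorb} gives the upper bound, uniformly over the models.
If $\beta<1/3$, we may instead apply Theorem 2 with $\alpha=\hal$ and $\kappa>\beta$, because $K\le dN^\beta$.
The interior of the multinomial model is a bounded exponential family with $\Gamma=0$ in every dimension.
So Theorem 3 gives the matching lower bound for $R_N(\Delta_\epsN)$.

(2) The full model has the same linear span as the given one, so it is not of multinomial type either.
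By Lemma 7, there is $A_0>0$ such that $A\ge A_0$ wherever $K\le40d^2$.
Fix $\eta$ with $24d^2\eta\le A_0$.
Whether $K>40d^2$ or $K\le40d^2$, the right side of \eqref{absorb} is then at most $-c_k-d^2\eta$.
\qed

\section{Discussion}

The results give a meaning to the constants in \eqref{komaki} that does not refer to the simplex.
At $\alpha=\hal$, skewness and kurtosis cancel in the second-order term, for convex models and for exponential families alike, and only curvature is left.
Exponential curvature makes a convex model easier to predict than the multinomial model.
Mixture curvature makes a bounded exponential family harder to predict, at least for $d\le11$.

Theorem 1 also bounds the chi-square risk of the uniform prior by $d/(N+1)$.
The multinomial minimax risk for that loss is asymptotic to $d/N$ (Kamath et al., 2015).
So under chi-square loss the multinomial model is the hardest convex model to first order, with no restriction on the parameter.

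Two questions are not settled here.
The first concerns the boundary layer $\Theta\setminus\Theta_\epsN$.
For the Kullback-Leibler risk on the whole of $\Theta$, Theorems 1 and 4 show only that the supremum of $NR_N(\Theta)$ over convex models is asymptotically between $d/2$ and $d$.

The second is whether \eqref{third} holds for all bounded exponential families with $d\ge12$.
The condition $\Gamma\ge0$ can fail in every such dimension.
Indeed, suppose that $t$ equals each vertex of a regular simplex with probability $\lambda/k$ and its center with probability $1-\lambda$, where $0<\lambda<1$.
Then $A=d(1/\lambda-1)$ and $B=dA$, so $\Gamma<0$ at this point for $d\ge12$.
This shows the limit of the present proof, but it is not a counterexample to \eqref{third}.

\appendix
\section{Proofs of lemmas}

\noindent
Proof of Lemma 1.
(1) The variables $1,s_1,\ldots,s_d$ are orthonormal, and $I+Ts$ is the entrywise projection of $ss^\top$ onto their span.
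This gives the orthogonality relations.
Pythagoras' theorem, applied to $ss^\top=I+Ts+H$ and to its trace $|s|^2=d+\tau\cdot s+\tr H$, gives the two identities.
Finally, $(\tr H)^2\le d|H|^2$.

(2) The $k$-dimensional span of $1,s_1,\ldots,s_d$ is closed under multiplication.
The powers of each $s_i$ are therefore linearly dependent, so $s$ takes finitely many values.
Every function on a finite subset of $\mathbb R^d$ is a polynomial.
Hence the span consists of all functions of $s$, and the number of values is $k$.
\qed

\head{Proof of Lemma 2.}
For $v\in\mathbb R^d$, the Cauchy-Schwarz inequality gives
\[
v^\top g(\theta)^{-1}v=\min\Bigl\{\int\varphi^2p(\cdot|\theta)\,\dd\mu\Bigm|\varphi\text{ bounded},~\int\varphi f\,\dd\mu=v\Bigr\}.
\]
The minimum is attained at $\varphi=v^\top g^{-1}f/p(\cdot|\theta)$.
The right side is a minimum of affine functions of $\theta$, so $g^{-1}$ is concave in the positive semidefinite order.
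By Minkowski's determinant inequality, $\det^{1/d}$ is increasing and concave on positive definite matrices.
This proves the concavity.
A positive concave function on a bounded open convex set is bounded and log-concave, which gives the claims about $\pi_\alpha$.
\qed

\head{Proof of Lemma 3.}
We combine an infinitesimal form of the shrinking argument of Blum and Kalai (1999) with leave-one-out averaging, as used by Forster and Warmuth (2002).
Put $n:=N+1$, $x_n:=y$,
\[
F(\theta):=\pi_\alpha(\theta)\prod_{j=1}^np(x_j|\theta),\qquad\theta_\lambda:=(1-\lambda)\theta+\lambda\theta_0\quad(0<\lambda<1).
\]
Lemma 2 gives $\pi_\alpha(\theta_\lambda)\ge(1-\lambda)^{(\alpha-1)d}\pi_\alpha(\theta)$ for $\theta\in\mathrm{int}\,\Theta$.
Differentiating at $\lambda=0$, we get $J\le(\alpha-1)d$.
Since also $p(x_j|\theta_\lambda)\ge(1-\lambda)p(x_j|\theta)$, we have
\[
\frac{F(\theta_\lambda)-F(\theta)}\lambda\ge-\{n+(\alpha-1)d\}F(\theta).
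\]
The map $\theta\mapsto\theta_\lambda$ sends $\mathrm{int}\,\Theta$ into itself, so $\int F(\theta_\lambda)\dd\theta\le(1-\lambda)^{-d}\int F\dd\theta$.
By Fatou's lemma as $\lambda\downarrow0$,
\[
\int_\Theta\Bigl\{\sum_{j=1}^n\frac{p(x_j|\theta_0)}{p(x_j|\theta)}-n-J(\theta)\Bigr\}F(\theta)\,\dd\theta\le d\int_\Theta F(\theta)\,\dd\theta.
\]
Let $x_{-j}$ be the sample without $x_j$. Dividing by $\int F\dd\theta$, we obtain
\[
\sum_{j=1}^n\frac{p(x_j|\theta_0)}{p_{\pi_\alpha}(x_j\mid x_{-j})}\le n+d+\frac{\int JF\,\dd\theta}{\int F\,\dd\theta}.
\]
The $n$ terms on the left have the same expectation, and the claim follows.
\qed

\head{Proof of Lemma 4.}
Put $L:=b\sqrt N$.
For large $N$ and $|u|\le2\ell$, the point $\theta=u/\sqrt N$ satisfies $L|\theta|\le1/2$.
It is therefore interior to $\Theta$, because the model is full.

(1) We have $g(\theta)=\E\{ss^\top/(1+\theta\cdot s)\}$.
Put $Q:=\E\{ss^\top(\theta\cdot s)^2\}$.
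Since $|T\theta|\le\sqrt K|\theta|$, $|Q|\le K|\theta|^2$, and $K\le dL^2$,
\[
g(\theta)^{-1}=I+T\theta+\OO(K|\theta|^2),\qquad
(\theta\cdot\nabla)g(\theta)=-T\theta+2Q+\OO(KL|\theta|^3).
\]
Hence
\[
J(\theta)=-(\alpha-1)\tr\{g^{-1}(\theta\cdot\nabla)g\}=(\alpha-1)\bigl(\tau\cdot\theta-2\tr Q+|T\theta|^2\bigr)+\OO(KL|\theta|^3).
\]
Defining $M$ by $\theta^\top M\theta=2\tr Q-|T\theta|^2$ gives (1).
Integration along rays also gives
\begin{align}
\log\pi_\alpha(u/\sqrt N)-\log\pi_\alpha(0)=(\alpha-1)\tau_N\cdot u+\tO(a^2).
\label{logprior}
\end{align}

(2) The entries of $s$ have variance $1$ and are bounded by $L$.
The entries of $H$ have variance at most $dL^2$ and are $\OO(L^2)$.
Since $b\ell\le1$ for large $N$, Bernstein's inequality shows that the complement of $G$ has negligible probability.

Define
\[
U:=N^{-3/2}\sum_j\{s(x_j)^{\otimes3}-T\},\qquad Y:=N^{-2}\sum_j|s(x_j)|^4,\qquad\Xi:=a^2+|W|^2+|U|+Y.
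\]
We have $\E|W|^2\le a^2$, $\E Y=a^2$, and $\E|U|^2\le N^{-2}\E|s|^6\le a^2b^2$.
Thus $\E\Xi=\OO(ab)$ by \eqref{scales}.
On $G$,
\[
\frac1N\sum_js(x_j)s(x_j)^\top=I+T_Nz+W=I+\tO(b),
\]
so $N^{-1}\sum_j|s(x_j)|^2\le2d$.
It follows that $|U|\le2db+a$, $Y\le2db^2$, and $\Xi=\tO(b)$ on $G$.

Let $\Phi(u)$ be the log posterior density of $u$, normalized by $\Phi(0)=0$.
On $G$ and for $|u|\le2\ell$, Taylor's formula and \eqref{logprior} give
\begin{align*}
\Phi(u)&=\tfrac12|z|^2-\tfrac12|u-z|^2+P(u)+\tO(\Xi),\\
P(u)&:=-\tfrac12u^\top(T_Nz+W)u+\tfrac13T_N[u,u,u]+(\alpha-1)\tau_N\cdot u.
\end{align*}
Here $P=\tO(a+|W|)$, so $P=\tO(b)$ and $P^2=\tO(\Xi)$.

On the sphere $|u-z|=\ell$, we have $\Phi(u)-\Phi(z)\le-\ell^2/4$.
By Lemma 2, $\Phi$ is concave, with value $-\infty$ off the parameter space.
Hence $\Phi(u)-\Phi(z)\le-\ell|u-z|/4$ outside the sphere.
This region makes a negligible contribution to the posterior moments of order at most two, which proves the tail statement.

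Inside the sphere, the posterior density is proportional to
\[
\exp(-|u-z|^2/2)\{1+P(u)+\tO(\Xi)\}.
\]
This gives the formula for $\langle uu^\top\rangle$.
With $\zeta\sim\mathrm N(0,I)$, Gaussian integration by parts gives
\[
\langle u\rangle-z=\E_\zeta\{\zeta P(z+\zeta)\}+\tO(\Xi)=\E_\zeta\nabla P(z+\zeta)+\tO(\Xi).
\]
Finally,
\[
\E_\zeta\nabla P(z+\zeta)=-(T_Nz+W)z+\{(T_Nz)z+\tau_N\}+(\alpha-1)\tau_N=-Wz+\alpha\tau_N.
\]
\qed

\head{Proof of Lemma 5.}
Here constants may depend on the family, the ball, and the compact set.
Write $\alpha=\hal$, $\hth:=N^{-1}\sum_jt(x_j)$, and $v:=\hth-\theta$.
By Hoeffding's inequality, $|v|\le N^{-1/2}\log N$ except with probability smaller than every power of $N$.
The loss and $\xi'$ are bounded, so we may ignore the exceptional event.

Let $\hat\xi$ be the natural parameter of $\hth$.
The posterior density of $\xi'$ on the ball is proportional to
\[
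\{\det V(\xi')\}^\alpha\exp\bigl[-N\{\psi(\xi')-\psi(\hat\xi)-\hth\cdot(\xi'-\hat\xi)\}\bigr],
\]
and $\psi$ is smooth and strongly convex there.
Thus the posterior law of $\sqrt NV^{1/2}(\xi'-\hat\xi)$ has uniformly Gaussian tails and tends to $\mathrm N(0,I)$.
Together with the central limit theorem and Hoeffding's inequality for $\hth$, this proves (2).

For a smooth function $F$, Laplace's method (see Tierney and Kadane, 1986) gives
\[
\langle F\rangle=F+\frac1N\Bigl\{\Bigl(\alpha-\frac12\Bigr)(\nabla_\xi\log\det V)^\top V^{-1}\nabla_\xi F+\frac12\tr(V^{-1}\nabla_\xi^2F)\Bigr\}+\OO(N^{-2}).
\]
The right side is evaluated at $\hat\xi$, and the remainder is uniform over $F$ with uniformly bounded derivatives up to order four.
We take $F$ to be the density of $y$ and use $\nabla_\xi\log\det V=V^{1/2}\tau$. Then
\begin{gather*}
p_\nu(y\mid x)=p(y|\hth)\{1+N^{-1}\omega_\hth(y)+\OO(N^{-2})\},\\
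\omega_\theta:=\Bigl(\alpha-\frac12\Bigr)\tau\cdot s+\frac12(|s|^2-d)=\alpha\tau\cdot s+\frac12\tr H.
\end{gather*}
Both $\omega_\hth$ and the remainder have mean zero under $p(\cdot|\hth)$.
So the mean of the remainder under $p(\cdot|\theta)$ is $\OO(N^{-2}|v|)$.
Let $D(\theta,\hth)$ be the Kullback-Leibler divergence from $p(\cdot|\theta)$ to $p(\cdot|\hth)$. We obtain
\begin{align}
R(\theta,p_\nu)=\E D(\theta,\hth)-\frac1N\E\,\omega_\hth(y)+\frac1{N^2}\Bigl(\frac{\alpha^2}2|\tau|^2+\frac B8\Bigr)+\oo(N^{-2}).
\label{expone}
\end{align}

Choose affine coordinates with $g=I$ at the true point.
Derivatives with respect to $\theta$ satisfy $\partial_lg_{ij}=-\sum g_{ii'}g_{jj'}g_{ll'}\psi_{i'j'l'}$, and $\sum_{i,l}\psi_{iill}=K-d(d+2)$ at the true point.
There, $\partial_lg_{ij}=-T_{ijl}$ and
\begin{align}
\Lambda:=\sum_{i,l}\partial_l^2g_{ii}=2|T|^2+|\tau|^2-K+d(d+2)=|T|^2+|\tau|^2+d(d+1)-A.
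\label{Lambda}
\end{align}
Also $\sum_l\partial_l^2\log\det g=\Lambda-|T|^2$.
The array $\partial_l\partial_mg_{ij}$ is symmetric in all indices because $g$ is a Hessian.

We have the exact expressions
\begin{align*}
D(\theta,\hth)&=\int_0^1\lambda\,v^\top g(\theta+\lambda v)v\,\dd\lambda,\\
\E_y\omega_\hth(y)&=\Bigl(\alpha-\frac12\Bigr)v\cdot\nabla\log\det g(\hth)+\frac12\{\tr g(\hth)+v^\top g(\hth)v-d\}.
\end{align*}
Here $\E v=0$, $\E vv^\top=I/N$, and $\E v^{\otimes3}=T/N^2$.
The fourth moments of $v$ agree with those of $\mathrm N(0,I/N)$ up to $\OO(N^{-3})$.
Taylor expansion therefore gives
\begin{align*}
\E D(\theta,\hth)&=\frac d{2N}+\frac1{N^2}\Bigl(-\frac13|T|^2+\frac38\Lambda\Bigr)+\oo(N^{-2}),\\
\E\,\omega_\hth(y)&=\frac1N\Bigl\{\Bigl(\alpha-\frac12\Bigr)(\Lambda-|T|^2)+\frac\Lambda4+\frac d2\Bigr\}+\oo(N^{-1}).
\end{align*}
We insert these in \eqref{expone}, and use \eqref{Lambda} and $|T|^2=|\tau|^2+d(d-1)+B-A$.
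The coefficient of $N^{-2}$ becomes
\[
\frac{6\alpha^2-12\alpha+5}{12}|\tau|^2+\Bigl(\alpha-\frac5{12}\Bigr)\{A-d(d+1)\}-\frac{B+d}{12}.
\]
Since $\hal-5/12=(7+2\sqrt6)/12$, this equals $-c_k+\Gamma$.
\qed

\head{Proof of Lemma 6.}
Because $t$ is bounded, $\det V$ is a bounded Lipschitz function of $\xi$.
In particular, $\pi_\hal\propto(\det V)^{\hal-1}$ is integrable over the bounded set $\Theta$.
Moreover, $\int\det V\,\dd\xi=\mathrm{vol}\,\Theta<\infty$.
A Lipschitz integrable function tends to zero at infinity, so $\det V\to0$ as $|\xi|\to\infty$.

Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$.
Put $h_j:=\sigma(j+\log\det V)$ and $\sigma_j':=\sigma'(j+\log\det V)$.
Then $h_j$ has compact support, $h_j\uparrow1$, and $\|\nabla h_j\|^2=(\sigma_j')^2|\tau|^2$.

Regard $w:=\nabla_\xi\log\det V$ as a vector field on $\Theta$.
Then $w\cdot\nabla_\theta h_j=\sigma_j'|\tau|^2$, and by Lemma 1
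\[
\mathrm{div}_\theta\,w=\tr(V^{-1}\nabla_\xi^2\log\det V)=K-d(d+2)-|T|^2=A-d(d+1).
\]
Integration by parts gives $\int\sigma_j'|\tau|^2\dd\theta\le d(d+1)\,\mathrm{vol}\,\Theta$.
Since $\det V\le e^{1-j}$ wherever $\sigma_j'\ne0$, we conclude that
\[
\int\|\nabla h_j\|^2\pi_\hal\,\dd\theta=\OO(e^{-j/\sqrt6}).
\]
\qed

\head{Proof of Lemma 7.}
Let $\theta_m$ be the sequence, and let the subscript $m$ denote evaluation at $\theta_m$.
We have $v^\top g_mv\ge(\int|v\cdot f|\dd\mu)^2$ for all $v$, so $g_m^{-1/2}$ is bounded.
Also $|T_m|^2\le K_m$ is bounded.
Passing to a subsequence, assume that $\theta_m\to\theta_*$, $g_m^{-1/2}\to S$, and $T_m\to T_*$.

Then $p_m\to p_*:=p(\cdot|\theta_*)$ pointwise and in $L^1$, and $s_m\to s_*:=Sf/p_*$ on $\{p_*>0\}$.
So the law of $s_m$ under $p_m$ converges weakly to the law of $s_*$ under $p_*$.
Since the fourth moments are bounded, $s_*$ has mean $0$ and covariance $I$.
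In particular, $S$ is invertible.
By Fatou's lemma and $A_m\to0$, we have $s_*s_*^\top=I+T_*s_*$ almost surely.
Hence $s_*$ takes exactly $k$ values by Lemma 1(2).

Finally,
\[
\int_{\{p_*=0\}}|g_m^{-1/2}f|\,\dd\mu=\int_{\{p_*=0\}}|s_m|p_m\,\dd\mu\le\Bigl(d\int_{\{p_*=0\}}p_m\,\dd\mu\Bigr)^{1/2}\to0,
\]
so $f=0$ almost everywhere on $\{p_*=0\}$.
Thus $p(\cdot|\theta)=p_*\{1+(\theta-\theta_*)\cdot S^{-1}s_*\}$ for every $\theta$.
This is a mixture of the $k$ conditional densities of $p_*$ given the value of $s_*$.
\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika} 62, 547--554.
\item Amari, S. (1985). {\it Differential-Geometrical Methods in Statistics}. Springer.
\item Aslan, M. (2006). Asymptotically minimax Bayes predictive densities. {\it Ann. Statist.} 34, 2921--2938.
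\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\it Ann. Statist.} 9, 1301--1309.
\item Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. {\it Machine Learning} 35, 193--205.
\item Braess, D., Forster, J., Sauer, T. and Simon, H. U. (2002). How to achieve minimax expected Kullback-Leibler distance from an unknown finite distribution. In {\it Algorithmic Learning Theory (ALT 2002)}. Springer.
\item Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. {\it J. Approx. Theory} 128, 187--206.
\item Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
\item Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side information. {\it IEEE Trans. Inform. Theory} 42, 348--363.
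\item Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). {\it Ann. Statist.} 3, 1189--1242.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. {\it J. Comput. System Sci.} 64, 76--102.
\item Hartigan, J. A. (1964). Invariant prior distributions. {\it Ann. Math. Statist.} 35, 836--845.
\item Hartigan, J. A. (1998). The maximum likelihood prior. {\it Ann. Statist.} 26, 2083--2103.
\item Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015). On learning distributions from their samples. In {\it Proceedings of the 28th Conference on Learning Theory}.
\item Komaki, F. (1996). On asymptotic properties of predictive distributions. {\it Biometrika} 83, 299--313.
\item Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. {\it Electron. J. Stat.} 6, 934--957. arXiv:1112.0818.
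\item Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. {\it Theory Probab. Appl.} 25, 552--568.
\item M\'ori, T. F., Rohatgi, V. K. and Sz\'ekely, G. J. (1993). On multivariate skewness and kurtosis. {\it Theory Probab. Appl.} 38, 547--551.
\item Takeuchi, J. and Amari, S. (2005). $\alpha$-parallel prior and its properties. {\it IEEE Trans. Inform. Theory} 51, 1011--1023.
\item Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. {\it J. Amer. Statist. Assoc.} 81, 82--86.
\end{list}}

\end{document}
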